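\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{propo}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\la{\lambda}
\newcommand\eps{\varepsilon}
\newcommand\norm[1]{\|#1\|}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}

\begin{document}

\title{On the admissible inertia in Levenberg-Marquardt type methods\\
with truncated conjugate gradient steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inertial Levenberg-Marquardt method has been analyzed with exact linear solves and summable inertia, but tested with constant inertia and two or three conjugate gradient (CG) steps per solve. We ask how much inertia the truncated method tolerates, and show that the threshold is $1/2$. For arbitrary inertial parameters in $[0,1/2]$ and arbitrary numbers of CG steps we prove local strong convergence, stability and semi-convergence under the weak tangential cone condition. For linear equations these results are global and the rates have optimal order. Conversely, fix an inertial parameter above $1/2$, a number $m\ge2$ of CG steps, and any compact operator of infinite rank. Then for every sufficiently small constant multiplier the method diverges exponentially from some initial guesses arbitrarily close to the solution.
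\end{abstract}

\section{Introduction} \label{sec:intro}

Let $F$ be a Fr\'echet differentiable operator between real Hilbert spaces $X$ and $Y$. We are concerned with the ill-posed equation
\begin{equation} \label{eq:ip}
F(x) \ = \ y ,
\end{equation}
whose right-hand side is known only through a measurement $y^\delta$ with $\norm{y^\delta-y}\le\delta$. The noise level $\delta\ge0$ is given.

\subsection{State of the art}

\paragraph{The inertial Levenberg-Marquardt (inLM) method}
Leit\~ao, Lorenz, Rabelo and Winkler \cite{LLRW} added an extrapolation step to the regularizing Levenberg-Marquardt scheme \cite{Han97a}; the linear case is treated in \cite{RLM}. Starting from $x_{-1}=x_0$, their iteration is
\begin{equation} \label{eq:inLM}
w_k = x_k+\alpha_k(x_k-x_{k-1}), \qquad
(A_k^*A_k+\la_kI)\,s_k = A_k^*\big(y^\delta-F(w_k)\big), \qquad
x_{k+1}=w_k+s_k ,
\end{equation}
with $A_k=F'(w_k)$. The theory in \cite{LLRW} assumes that the linear system is solved exactly, and that $(\alpha_k)$ is non-increasing and safeguarded so that $\sum_k\alpha_k\norm{x_k-x_{k-1}}<\infty$. In the experiments $\alpha_k$ is constant, and $s_k$ comes from two or three CG steps started at zero. These computations converge with $\alpha_k=0.8$ in one example and become unstable with $\alpha_k=0.2$ in another, nonsmooth, example.

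\paragraph{Inertia and inexact steps}
The exact inertial proximal method with constant parameters minimizes convex functions for every $\alpha<1$ \cite{Alv00}. For monotone operators, Alvarez and Attouch \cite{AA01} proved weak convergence for non-decreasing $\alpha_k\le\alpha<1/3$. The inexact versions in \cite{BC15,AM18,AEGM} run the inner solver until a relative error test is met and then correct the step. They also require a small $\alpha$, or compensate for a larger one by under-relaxation. For ill-posed problems, explicit methods with prescribed inertia are analyzed in \cite{Neu17,Kin21} in the linear case, and with adaptively restricted inertia in \cite{HR17,JH24} in the nonlinear case.

\paragraph{Truncated and restarted CG}
Truncated Newton-CG methods without inertia are regularizing if the inner iteration is stopped by a residual criterion \cite{Han97b,LR10}. CG with a fixed restart length is Forsythe's optimum gradient method \cite{For68}. It always converges on positive definite systems, and Forsythe's conjecture on its asymptotic directions was recently resolved in \cite{CST26}. We know of no result that determines the admissible extrapolation between restarts of length $m\ge2$, even in finite dimensions.

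\subsection{Contribution}

We ask for which inertial parameters \eqref{eq:inLM} still converges when $s_k$ is replaced by the $m$-th CG iterate, with no accuracy test and no safeguard. Our answer has two parts.

\begin{itemize}
\item If $0\le\alpha_k\le1/2$, the method is a locally convergent regularization method for every tangential cone constant below one (Theorems~\ref{th:conv} and~\ref{th:semi}). The inertial parameter and the number of CG steps may change arbitrarily from step to step, and so may $\la_k$ within any compact subinterval of $(0,\infty)$. For linear equations the convergence is global, and of optimal order under all H\"older source conditions (Theorem~\ref{th:rates}).
\item For each constant $\alpha>1/2$ and each $m\ge2$, the method can diverge exponentially on \emph{every} compact linear ill-posed problem, with a constant multiplier (Theorem~\ref{th:div} and Corollary~\ref{cor:iff}). For $\alpha\le1$, exact solves converge from the same initial guesses.
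\end{itemize}

The number $1/2$ has a simple origin. Suppose that one step removes a spectral component of the error and the following steps ignore that component. Inertia then carries it to $-(\alpha+\alpha^2+\cdots)=-\alpha/(1-\alpha)$ times its former value. We show that CG can repeat this pattern forever. The difficulty in the positive direction is that the CG polynomials depend on the iterate and can be large on the spectrum. We show that in suitably weighted norms they are uniformly close to functions with values in $[0,1]$, and combine this with a non-quadratic Lyapunov function.

\subsection{Outline}

Section~\ref{sec:method} treats inertial parameters up to $1/2$. It contains the basic estimates (Section~\ref{ssec:descr}), convergence for exact data (Section~\ref{ssec:conv}) and the results for noisy data (Section~\ref{ssec:reg}). The divergent iterations are constructed in Section~\ref{sec:div}. Section~\ref{sec:concl} discusses the scope of the results.

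\section{The truncated inertial Levenberg-Marquardt method} \label{sec:method}

Throughout this section we work under the following assumptions.

\begin{enumerate}[({A}1)]
\item $F$ is continuously Fr\'echet differentiable on an open ball $B_\rho(x^\star)$, and $\norm{F'(x)}\le C$ there.
\item For some $\eta\in[0,1)$ and all $x,x'\in B_\rho(x^\star)$,
$$\norm{F(x')-F(x)-F'(x)(x'-x)} \ \le \ \eta\,\norm{F(x')-F(x)} .$$
\item $F(x^\star)=y$.
\item $\alpha_k\in[0,\frac12]$, \ $\la_k\in[\la_{\min},\la_{\max}]\subset(0,\infty)$ \ and \ $m_k\in\{1,2,\dots,\infty\}$ for all $k$.
\end{enumerate}
We fix $\tau>(1+\eta)/(1-\eta)$. The letter $K$ denotes constants that may change from line to line and depend only on $C$, $\la_{\min}$, $\la_{\max}$, $\eta$ and $\tau$.

\subsection{Description of method} \label{ssec:descr}

For $A\in\mathcal L(X,Y)$ and $r\in Y$, let $S(A,r,\la,m)$ be the minimizer of
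$$J(s) := \norm{r+As}^2+\la\norm s^2 \qquad\text{over}\qquad
\operatorname{span}\{(A^*A)^jA^*r:\ 0\le j<m\} .$$
This is the result of $m$ CG steps for $(A^*A+\la I)s=-A^*r$, started at zero. For $m=\infty$ we mean the exact solution. The map $S$ is homogeneous of degree one in $r$, but in general it is not linear.

\begin{center}
\fbox{\parbox{13cm}{
$[0]$ choose $x_0\in X$ and set $x_{-1}:=x_0$;\smallskip

$[1]$ {\bf for} $k=0,1,\dots$ {\bf do}\smallskip

\qquad $[1.1]$ choose $\alpha_k$, $\la_k$, $m_k$;\smallskip

\qquad $[1.2]$ $v_k:=x_k-x_{k-1}$; \ $w_k:=x_k+\alpha_kv_k$; \ $r_k:=F(w_k)-y^\delta$;\smallskip

\qquad $[1.3]$ {\bf if} $\delta>0$ and $\norm{r_k}\le\tau\delta$ {\bf then} set $k^*:=k$ and {\bf return} $w_k$;\smallskip

\qquad $[1.4]$ $A_k:=F'(w_k)$; \ $s_k:=S(A_k,r_k,\la_k,m_k)$; \ $x_{k+1}:=w_k+s_k$.
}}\\[1ex]
Algorithm 1: The truncated inLM method.
\end{center}

\begin{remark}[Comments on Algorithm 1]
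The parameters may depend on the data and on the previous iterates. We put $k^*=\infty$ if the loop does not terminate, in particular if $\delta=0$. Thus $\norm{r_k}\ge\tau\delta$ for all $k<k^*$. Since $v_{k+1}=\alpha_kv_k+s_k$ and $w_{k+1}-w_k=s_k+\alpha_{k+1}v_{k+1}$, assumption (A4) gives, for $l\le n\le k^*$,
\begin{equation} \label{eq:repr}
w_n-w_l \ = \ \Gamma v_l+\sum_{j=l}^{n-1}\Gamma_js_j
\qquad\text{with coefficients } \Gamma,\Gamma_j\in[0,2] .
\end{equation}
\end{remark}

We first study a single step $s=S(A,r,\la,m)$ with $\norm A\le C$ and $\la\in[\la_{\min},\la_{\max}]$. By the spectral theorem we may identify $Y$ with a real $L^2$ space on which $AA^*$ is multiplication by a function $h$ with values in $[0,C^2]$. Integrals refer to this space, so that $\norm{A^*r}^2=\int hr^2$. We can write
\begin{equation} \label{eq:phi}
s=-A^*(\phi r), \qquad \phi(h)=\frac{1-p(h)}{h+\la}, \qquad
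r+As=\frac{\la+hp(h)}{\la+h}\,r .
\end{equation}
If $m=\infty$ or $A^*r=0$, we take $p=0$. Otherwise let $m'\le m$ be the dimension of the Krylov space. Then $p$ is a polynomial of degree at most $m'$ with $p(-\la)=1$, and the Galerkin condition says that $\int pq\,hr^2=0$ for all polynomials $q$ of degree less than $m'$. By the standard theorem on zeros of orthogonal polynomials,
\begin{equation} \label{eq:p}
p(h)=\prod_{j=1}^{m'}\frac{\theta_j-h}{\theta_j+\la}, \qquad
0<\theta_1<\dots<\theta_{m'}\le C^2 .
\end{equation}
We split $p=p_\flat+p_\sharp$, where $p_\flat:=p\,1_{\{h<\theta_1\}}$; if $p=0$, both parts are zero. Splitting at the smallest zero, and the identity in \eqref{eq:nem} below, are classical tools in the regularization theory of CG \cite{Nem86}, \cite[Chapter~7]{EHN}.

\begin{lemma} \label{lem:cg}
The following assertions hold.
\begin{enumerate}[a)]
\item $0\le p_\flat(h)\le(C^2-h)/(C^2+\la)$ on $[0,C^2]$.
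\item Let $M>0$ and $\psi(h)=\chi(h)e^{-Mh}$, where $\chi:[0,C^2]\to[0,\infty)$ is non-increasing. Then
$$\int p_\sharp^2\,hr^2\psi \ \le \ \frac1{M\la}\int hr^2\psi .$$
\item There is $\gamma\in[(C^2+\la)^{-1},\la^{-1}]$ with $\norm{\phi r-\gamma r}\le2\la^{-3/2}\norm{A^*r}$.
\item $\norm s\le\la^{-1}\norm{A^*r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Assertions (a) and (b):} We may assume $p\ne0$, and write $\theta=\theta_1$. On $[0,\theta)$ every factor in \eqref{eq:p} lies in $(0,1)$. Hence $0\le p^2\le p\le(\theta-h)/(\theta+\la)$ there, which gives (a). Testing the Galerkin condition with the polynomial $q=p/(h-\theta)$ yields
\begin{equation} \label{eq:nem}
\int_{h>\theta}\frac{p^2}{h-\theta}\,hr^2 \ = \ \int_{h<\theta}\frac{p^2}{\theta-h}\,hr^2
\ \le \ \frac1\la\int_{h<\theta}hr^2 .
\end{equation}
For $h>\theta$ we have $(h-\theta)\psi(h)\le\psi(\theta)/M$, and for $h<\theta$ we have $\psi(\theta)\le\psi(h)$. Multiplying \eqref{eq:nem} by $\psi(\theta)/M$ proves (b).
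\smallskip

\noindent{\bf Assertion (c):} Put $\phi_\flat=(1-p_\flat)/(h+\la)$ and $\gamma=\phi_\flat(0)$. By (a), $\gamma$ lies in the stated interval. If $p\neq0$, then $p_\flat$ is convex and non-increasing on $[-\la,\infty)$, with $p_\flat(-\la)=1$. So $\phi_\flat$ is non-increasing and $(h+\la)\phi_\flat$ is non-decreasing, and both facts also hold if $p=0$. Therefore
$$0\le\gamma-\phi_\flat(h)\le\frac{\gamma h}{h+\la}\le\la^{-3/2}\sqrt h .$$
Since $h/(h-\theta)\ge1$ for $h>\theta$, \eqref{eq:nem} gives $\norm{p_\sharp r}^2\le\la^{-1}\norm{A^*r}^2$. Now use $\phi=\phi_\flat-p_\sharp/(h+\la)$.
\smallskip

\noindent{\bf Assertion (d):} The Galerkin condition gives $\norm{As}^2+\la\norm s^2=-\ip{A^*r}{s}$.
\end{proof}

\begin{lemma} \label{lem:cont}
Consider the set of triples $(A,r,\la)$ with $\norm A\le C$, $\norm r\le1$ and $\la\in[\la_{\min},\la_{\max}]$. On this set $S(\cdot,m)\to S(\cdot,\infty)$ uniformly as $m\to\infty$, and the maps $S(\cdot,m)$, $1\le m\le\infty$, are uniformly equicontinuous.
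\end{lemma}

\begin{proof}
The first claim follows from the usual CG error bound, because $A^*A+\la I$ has condition number at most $1+C^2/\la_{\min}$. The map $S(\cdot,\infty)$ is Lipschitz, so it remains to show uniform continuity for each fixed finite $m$.

By \eqref{eq:p}, $S(A,r,\la,m)=s_\phi:=-A^*\phi(AA^*)r$ with $\phi$ in a fixed bounded set of polynomials of degree less than $m$ (here take $\phi=0$ if $A^*r=0$). For $\phi$ in this set, $s_\phi$ and $J(s_\phi)$ are Lipschitz functions of $(A,r,\la)$, with a common constant $L$. Take a second triple at distance $\omega$ from the first, and mark its quantities with a tilde. Minimality gives
$$J(s_{\tilde\phi})\le\tilde J(\tilde s_{\tilde\phi})+L\omega\le\tilde J(\tilde s_\phi)+L\omega\le J(s_\phi)+2L\omega .$$
As $s_{\tilde\phi}$ lies in the Krylov space of the first triple, $\la\norm{s_{\tilde\phi}-s_\phi}^2\le J(s_{\tilde\phi})-J(s_\phi)$. Hence $\norm{\tilde s_{\tilde\phi}-s_\phi}\le L\omega+(2L\omega/\la_{\min})^{1/2}$.
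\end{proof}

Our Lyapunov function is built from the following norm on $\R^2$, whose unit ball is a hexagon:
$$V(a,b) \ := \ \max\{|a|,\ |a-b|,\ |2a-b|\} .$$
The use of polyhedral norms is borrowed from the stability theory of switched systems \cite{MP89}.

\begin{lemma} \label{lem:hex}
Let $\alpha\in[0,\frac12]$, $t\in[0,1]$ and $u=a+\alpha(a-b)$. Then $|u|\le V(a,b)$ and
$$V(tu,a) \ \le \ \big(1-\tfrac12t(1-t)\big)\,V(a,b) .$$
\end{lemma}

\begin{proof}
Put $v=a-b$. By homogeneity we may assume $V(a,b)=1$, so that $|a|,|v|,|a+v|\le1$. Then $|u|\le1$, since $u$ lies between $a$ and $a+v$. We must bound the three numbers $tu$, $tu-a$ and $2tu-a$, and by convexity it suffices to take $\alpha\in\{0,\frac12\}$. For $\alpha=0$ they equal $ta$, $(t-1)a$ and $(2t-1)a$. For $\alpha=\frac12$,
$$tu-a=\tfrac t2v-(1-t)a, \qquad 2tu-a=(2t-1)a+tv=(2t-1)(a+v)+(1-t)v .$$
We use the first expression for $2tu-a$ if $t\le\frac12$, and the second otherwise. In every case the modulus is at most $\max\{t,1-\frac t2\}\le1-\frac12t(1-t)$.
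\end{proof}

Lemmas~\ref{lem:cg} and~\ref{lem:hex} combine into a gain estimate for the linearized residual. Set
$$c:=\frac{\la_{\min}}{4(C^2+\la_{\max})^2}, \qquad M:=\frac2{c^2\la_{\min}^3},$$
and note that $2cC^2<1$.

\begin{propo} \label{prop:gain}
Let $f,g\in Y$, $\alpha\in[0,\frac12]$, $r=f+\alpha(f-g)$ and $f^+=r+A\,S(A,r,\la,m)$. For every $\psi=\chi e^{-Mh}$ as in Lemma~\ref{lem:cg}~(b), and with $V$ applied pointwise,
$$\int V(f^+,f)^2\,\psi \ \le \ \int(1-ch)\,V(f,g)^2\,\psi .$$
\end{propo}

\begin{proof}
By \eqref{eq:phi}, $f^+=tr+\frac h{h+\la}p_\sharp r$ with $t=(\la+hp_\flat)/(\la+h)$. Lemma~\ref{lem:cg}~(a) gives $t\ge\la/(C^2+\la)$ and $1-t\ge h/(C^2+\la)$, so $\frac12t(1-t)\ge2ch$. From Lemma~\ref{lem:hex} and $V(a,0)=2|a|$ we obtain
$$V(f^+,f) \ \le \ (1-2ch)\,V(f,g)+2ch\,\frac{|p_\sharp r|}{c\la} .$$
By convexity of the square,
$$V(f^+,f)^2 \ \le \ (1-2ch)\,V(f,g)^2+\frac2{c\la^2}\,p_\sharp^2\,hr^2 .$$
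Multiply by $\psi$ and integrate. By Lemma~\ref{lem:cg}~(b), the choice of $M$ and $|r|\le V(f,g)$, the last term contributes at most $c\int hV(f,g)^2\psi$.
\end{proof}

We now return to Algorithm 1. The next proposition shows that, near $x^\star$, the gradients and the increments are small on average compared with the residuals.

\begin{propo} \label{prop:small}
For every $\eps>0$ there is $\varrho\in(0,\rho)$ with the following property. If $0\le l\le n\le k^*$ and $x_0,\dots,x_n,w_0,\dots,w_n\in B_\varrho(x^\star)$, then
$$\sum_{k=l}^{n-1}\big(\norm{A_k^*r_k}^2+\norm{v_k}^2\big) \ \le \
K\big(\norm{r_l}^2+\norm{v_l}^2\big)+\eps\sum_{k=l}^{n-1}\norm{r_k}^2 .$$
\end{propo}

\begin{proof}
Let $A=F'(x^\star)$, and take $\varrho$ so small that $\omega:=\sup_{x\in B_\varrho(x^\star)}\norm{F'(x)-A}\le1$. We write $o(1)$ for factors that tend to zero with $\omega$, uniformly in the index, the data and the parameters. Put
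$$f_k=F(x_k)-y^\delta, \qquad \Lambda_k=\norm{r_k}+\norm{v_k}, \qquad
W(f,g)=\Big(\int V(f,g)^2e^{-Mh}\Big)^{1/2},$$
using the spectral representation of this fixed operator $A$. Then $W$ is a norm on $Y\times Y$ with $W(f,g)\le2\norm f+\norm g$. In particular $W(f_k,f_{k-1})\le K\Lambda_k$ by (A1).

For $k<n$ we compare the true step with
$$\hat r_k=f_k+\alpha_k(f_k-f_{k-1}), \qquad \hat s_k=S(A,\hat r_k,\la_k,m_k), \qquad
\hat f_{k+1}=\hat r_k+A\hat s_k .$$
The map $F-A$ is $\omega$-Lipschitz on $B_\varrho(x^\star)$. Hence
$$\norm{r_k-\hat r_k}\le\omega\norm{v_k}, \qquad
\norm{f_{k+1}-r_k-As_k}\le\omega\norm{s_k}\le K\omega\norm{r_k} .$$
Both $r_k$ and $\hat r_k$ have norm at most $\Lambda_k$, so Lemma~\ref{lem:cont} and homogeneity give $\norm{s_k-\hat s_k}\le o(1)\Lambda_k$. Thus $\norm{f_{k+1}-\hat f_{k+1}}\le o(1)\Lambda_k$. Also $\norm{A_k^*r_k-A^*\hat r_k}\le o(1)\Lambda_k$.

Proposition~\ref{prop:gain} with $\chi=1$, together with $|\hat r_k|\le V(f_k,f_{k-1})$, gives
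$$W(\hat f_{k+1},f_k)^2\le W(f_k,f_{k-1})^2-ce^{-MC^2}\norm{A^*\hat r_k}^2 .$$
All norms in this inequality are at most $K\Lambda_k$. Consequently
$$W(f_{k+1},f_k)^2\le W(f_k,f_{k-1})^2-ce^{-MC^2}\norm{A_k^*r_k}^2+o(1)\Lambda_k^2 .$$
Summing over $l\le k<n$ yields $\sum\norm{A_k^*r_k}^2\le K\Lambda_l^2+o(1)\sum\Lambda_k^2$. Furthermore $\norm{v_{k+1}}^2\le\frac12\norm{v_k}^2+2\norm{s_k}^2$, so Lemma~\ref{lem:cg}~(d) gives $\sum\norm{v_k}^2\le2\norm{v_l}^2+K\sum\norm{A_k^*r_k}^2$. Altogether,
$$\sum\big(\norm{A_k^*r_k}^2+\norm{v_k}^2\big)\le K\Lambda_l^2+o(1)\sum\big(\norm{r_k}^2+\norm{v_k}^2\big) .$$
By (A1), $\omega\to0$ as $\varrho\to0$. For small $\varrho$ the terms $\norm{v_k}^2$ on the right can therefore be absorbed, and the assertion follows.
\end{proof}

The cone condition has not been used so far. We now use it to pass from residuals to errors.

\begin{propo} \label{prop:bound}
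There are $0<\rho_0\le\varrho<\rho$, independent of the noise and of the parameters chosen in (A4), such that the following holds if $\norm{x_0-x^\star}<\rho_0$. All iterates $x_k$, $w_k$ lie in $B_\varrho(x^\star)$, and for every solution $z\in B_\rho(x^\star)$ of \eqref{eq:ip} and all integers $0\le l\le n\le k^*$,
\begin{equation} \label{eq:main}
\norm{x_n-z}^2+\norm{w_n-z}^2+\sum_{k=l}^{n-1}\norm{r_k}^2 \ \le \
K\big(\norm{x_l-z}^2+\norm{v_l}^2\big) .
\end{equation}
In particular, $k^*\le K\norm{x_0-x^\star}^2\delta^{-2}$ if $\delta>0$.
\end{propo}

\begin{proof}
Suppose first that $x_0,\dots,x_n,w_0,\dots,w_n\in B_\varrho(x^\star)$, with $\varrho$ to be chosen below. Put $\kappa=1-\eta-(1+\eta)/\tau>0$. If $k\le n$ and $k<k^*$, then $\delta\le\norm{r_k}/\tau$, and (A1), (A2) give
\begin{equation} \label{eq:cone}
\norm{r_k}\le K\norm{w_k-z}, \qquad
\norm{A_k(w_k-z)-r_k}\le\eta\norm{r_k}+(1+\eta)\delta\le(1-\kappa)\norm{r_k} .
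\end{equation}
Let $c_1=\kappa/(C^2+\la_{\max})$. From \eqref{eq:phi}, \eqref{eq:cone} and Lemma~\ref{lem:cg}~(c), applied to $A_k$, we get
$$\ip{s_k}{w_k-z}\le-c_1\norm{r_k}^2+K\norm{A_k^*r_k}\,\norm{r_k} .$$
Young's inequality and Lemma~\ref{lem:cg}~(d) then give
$$\norm{x_{k+1}-z}^2\le\norm{w_k-z}^2-c_1\norm{r_k}^2+K\norm{A_k^*r_k}^2 .$$
As in \cite{AA01}, put $\varphi_k=\norm{x_k-z}^2$ and $\zeta_k=\varphi_k-\varphi_{k-1}$. Expanding the square shows that $\norm{w_k-z}^2=\varphi_k+\alpha_k\zeta_k+\alpha_k(1+\alpha_k)\norm{v_k}^2$. Hence
\begin{equation} \label{eq:zeta}
\zeta_{k+1}\le\alpha_k\zeta_k-c_1\norm{r_k}^2+K\big(\norm{A_k^*r_k}^2+\norm{v_k}^2\big) .
\end{equation}
We iterate this inequality from the index $l$ and sum over $l\le k<n$. The inhomogeneous term with index $k$ is then multiplied by a partial sum of $1+\alpha_{k+1}+\alpha_{k+1}\alpha_{k+2}+\cdots$, which lies in $[1,2]$. Therefore
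$$\varphi_n+c_1\sum_{k=l}^{n-1}\norm{r_k}^2\le\varphi_l+|\zeta_l|+
2K\sum_{k=l}^{n-1}\big(\norm{A_k^*r_k}^2+\norm{v_k}^2\big) .$$
Choose $\varrho$ by Proposition~\ref{prop:small} with $\eps=c_1/(4K)$. For $l<n$, both $|\zeta_l|$ and $\norm{r_l}^2$ are at most $K(\varphi_l+\norm{v_l}^2)$, the latter by \eqref{eq:cone}. This bounds the first and third terms in \eqref{eq:main}. The same bound holds for $\norm{x_{n-1}-z}^2$, and hence for $\norm{w_n-z}^2$. The case $l=n$ is trivial.

It remains to show by induction that the iterates stay in $B_\varrho(x^\star)$. If they do so up to an index $n<k^*$, then \eqref{eq:main} with $l=0$ and $z=x^\star$ shows that $x_n$ and $w_n$ are within $K\rho_0$ of $x^\star$. By \eqref{eq:cone} and Lemma~\ref{lem:cg}~(d), $\norm{s_n}\le K\rho_0$. So $x_{n+1}$ and $w_{n+1}$ lie in $B_\varrho(x^\star)$ if $\rho_0$ is a small enough multiple of $\varrho$. Finally, the bound on $k^*$ follows from \eqref{eq:main} and $\norm{r_k}\ge\tau\delta$.
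\end{proof}

\begin{remark}[Linear equations] \label{rem:lin}
If $F$ is bounded and linear, then $\eta=0$ and the terms $o(1)$ in the proof of Proposition~\ref{prop:small} vanish. All results of this section then hold with $\rho_0=\varrho=\rho=\infty$ and any $\tau>1$.
\end{remark}

\subsection{A strong convergence result} \label{ssec:conv}

\begin{theorem}[Convergence] \label{th:conv}
Assume (A1)--(A4), $\delta=0$ and $\norm{x_0-x^\star}<\rho_0$. Then the sequences $(x_k)$ and $(w_k)$ of Algorithm 1 converge strongly to the same solution $\bar x\in B_\rho(x^\star)$ of \eqref{eq:ip}.
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:small} and~\ref{prop:bound}, the sequences $\norm{r_k}^2$, $\norm{A_k^*r_k}^2$ and $\norm{v_k}^2$ are summable. Taking positive parts in \eqref{eq:zeta}, with $z=x^\star$, we find $\sum_k[\zeta_k]_+<\infty$. So $\norm{x_k-x^\star}$ converges. Since $v_k\to0$, so does $\norm{w_k-x^\star}$.

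We finish with the minimal residual argument of \cite{HNS95}. For $l<n$ choose $i\in\{l,\dots,n\}$ with $\norm{r_i}$ minimal. For $l\le j\le n$, (A2) gives
$$\norm{A_j(w_i-x^\star)}\le(1+\eta)\big(\norm{r_i-r_j}+\norm{r_j}\big)\le6\norm{r_j} .$$
Thus $|\ip{s_j}{w_i-x^\star}|\le K\norm{r_j}^2$ by \eqref{eq:phi} and Lemma~\ref{lem:cg}~(c). For $k\in\{l,n\}$ we have
$$\norm{w_k-w_i}^2=\norm{w_k-x^\star}^2-\norm{w_i-x^\star}^2-2\ip{w_k-w_i}{w_i-x^\star} .$$
By \eqref{eq:repr}, the inner product has modulus at most $2\norm{w_i-x^\star}\sup_{j\ge l}\norm{v_j}+K\sum_{j\ge l}\norm{r_j}^2$. Hence $\norm{w_l-w_i}$ and $\norm{w_n-w_i}$ tend to zero as $l\to\infty$, uniformly in $n$. So $(w_k)$ is a Cauchy sequence. Its limit $\bar x$ lies in $B_\rho(x^\star)$ and solves \eqref{eq:ip} because $r_k\to0$. Finally $x_k\to\bar x$ because $v_k\to0$.
\end{proof}

\subsection{Regularization properties} \label{ssec:reg}

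Let $\delta_j>0$ with $\delta_j\to0$, and let $\norm{y^{\delta_j}-y}\le\delta_j$. A superscript $j$ marks the run of Algorithm 1 with data $y^{\delta_j}$, and $k_j^*$ is its stopping index. All runs start at the same $x_0$. We extend their parameter sequences beyond $k_j^*$ in any way that satisfies (A4).

\begin{theorem}[Stability] \label{th:stab}
Assume (A1)--(A4) and $\norm{x_0-x^\star}<\rho_0$. Suppose that $(\alpha_k^j,\la_k^j,m_k^j)\to(\alpha_k,\la_k,m_k)$ for each $k$, where $m_k=\infty$ is allowed. Let $(x_k)$, $(w_k)$ be the iterates for exact data and the limiting parameters. Then $x_k^j\to x_k$ and $w_k^j\to w_k$ for every integer $k\le\liminf_jk_j^*$.
\end{theorem}

\begin{proof}
The claim is clear for $k=0$. If it holds up to an index $k<\liminf_jk_j^*$, then $A_k^j\to A_k$ and $r_k^j\to r_k$ by (A1). Lemma~\ref{lem:cont} and homogeneity give $s_k^j\to s_k$, and the claim follows for $k+1$.
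\end{proof}

\begin{theorem}[Semi-convergence] \label{th:semi}
Assume (A1)--(A4) and $\norm{x_0-x^\star}<\rho_0$. Then every subsequence of $(w^j_{k_j^*})_j$ has a subsequence that converges strongly to a solution of \eqref{eq:ip} in $B_\rho(x^\star)$. If $x^\star$ is the only such solution, the whole sequence converges to $x^\star$. If $F$ is linear, it converges to the solution nearest to $x_0$.
\end{theorem}

\begin{proof}
The parameters range over a compact set. By a diagonal argument we pass to a subsequence for which Theorem~\ref{th:stab} applies and for which $k_j^*$ is either constant or tends to infinity.
\smallskip

\noindent{\bf Case 1:} $k_j^*=n$ for all $j$. Then $w_n^j\to w_n$, and $\norm{F(w_n^j)-y}\le(\tau+1)\delta_j$ gives $F(w_n)=y$.
\smallskip

\noindent{\bf Case 2:} $k_j^*\to\infty$. Let $\bar x$ be the limit given by Theorem~\ref{th:conv} for the limiting parameters. For fixed $l$, estimate \eqref{eq:main} and Theorem~\ref{th:stab} yield
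$$\limsup_{j\to\infty}\norm{w^j_{k_j^*}-\bar x}^2\le K\big(\norm{x_l-\bar x}^2+\norm{v_l}^2\big) .$$
The right-hand side tends to zero as $l\to\infty$.
\smallskip

If $F=A$ is linear, all iterates lie in $x_0+\mathcal N(A)^\perp$. The only solution in this set is the one nearest to $x_0$.
\end{proof}

For linear equations, the freedom in the weight $\chi$ also yields convergence rates. In the next theorem $K$ may in addition depend on $\mu$.

\begin{theorem}[Order optimality] \label{th:rates}
Let $F=A$ be linear with $\norm A\le C$, let $\tau>1$, and assume (A3), (A4). Suppose that $x_0-x^\star=(A^*A)^\mu\xi$ with $\mu>0$ and $\norm\xi\le E$. Then, for $0<\delta\le E$,
$$k^*\le K\,(E/\delta)^{\frac2{2\mu+1}}, \qquad
\norm{w_{k^*}-x^\star}\le K\,E^{\frac1{2\mu+1}}\,\delta^{\frac{2\mu}{2\mu+1}} .$$
\end{theorem}

\begin{proof}
Put $f_k=Ax_k-y^\delta$ and $V_k=V(f_k,f_{k-1})$, so that $V_0=|f_0|$ and $|r_k|\le V_k$. Let $n=\lceil L(E/\delta)^{2/(2\mu+1)}\rceil$, with $L\ge1$ to be fixed. Then $n\ge L$ and $En^{-\mu-1/2}\le L^{-1/2}\delta$.

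Suppose that $k^*\ge2n$. Applying Proposition~\ref{prop:gain} in step $k$ with $\chi=(1-ch)^{n-k-1}$, for $0\le k<n$, we get
$$\int V_n^2e^{-Mh}\le\int(1-ch)^nf_0^2\le\big(\delta+KEn^{-\mu-1/2}\big)^2\le(1+KL^{-1/2})^2\delta^2=:\Delta^2 .$$
For $n\le k<2n$ we apply it with $\chi=1$. This gives $\int V_k^2e^{-Mh}\le\Delta^2$ for all these $k$, and $\int hV_k^2e^{-Mh}\le\Delta^2/(cn)$ for at least one of them. Since $e^{Mh}\le1+Kh$ on $[0,C^2]$, that index satisfies $\norm{r_k}^2\le(1+K/L)\Delta^2$. We fix $L$ so large that this is at most $\tau^2\delta^2$, contradicting $k<k^*$. Hence $k^*<2n$.

Now let $\chi$ be the indicator function of $[0,1/n]$ and $P=\chi(A^*A)$. Proposition~\ref{prop:gain} gives $\int\chi r_k^2\le K\int\chi f_0^2\le K\delta^2$ for $k<k^*$. Using $|\phi|\le(1+|p_\sharp|)/\la_k$ and Lemma~\ref{lem:cg}~(b), we obtain
$$\norm{Ps_k}^2=\int\chi\,\phi^2hr_k^2\le K\int\chi\,hr_k^2\le K\delta^2/n .$$
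By \eqref{eq:repr}, $\norm{P(w_{k^*}-x^\star)}\le En^{-\mu}+K\sqrt n\,\delta\le K\sqrt n\,\delta$. On the other hand,
$$\norm{(I-P)(w_{k^*}-x^\star)}\le\sqrt n\,\norm{Aw_{k^*}-y}\le(\tau+1)\sqrt n\,\delta .$$
Inserting the value of $n$ completes the proof.
\end{proof}

\section{Divergence above the threshold} \label{sec:div}

In this section $F=A$ is bounded and linear, $y=Ax^\star$, and the parameters $\alpha_k=\alpha$, $\la_k=\la>0$ and $m_k=m$ are constant.

\begin{theorem}[Divergence] \label{th:div}
For every $\alpha>1/2$ and every integer $m\ge2$ there is $L>1$ with the following property. Suppose that $A^*A$ has eigenvalues $h_0,\dots,h_m$ with
\begin{equation} \label{eq:gaps}
h_0\ge L\la, \qquad h_{i+1}\ge Lh_i \quad (0\le i<m) .
\end{equation}
Then there are $e\in X$, $c_0>0$ and $\Theta>1$ such that, for every $\eps>0$, Algorithm 1 with exact data and $x_0=x^\star+\eps e$ satisfies
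$$\norm{Aw_k-y} \ \ge \ c_0\,\eps\,\Theta^k \qquad\text{for all } k\ge0 .$$
\end{theorem}

The CG step becomes singular as $L\to\infty$. We first rewrite it as a system of quadratic equations that has a regular limit. We then construct a growing solution of the limit system and perturb it.

\subsection{The CG step as a quadratic system}

Put
$$g_i=h_i+\la, \qquad \ell_i=\prod_{j\ne i}\frac{g_j}{g_j-g_i}, \qquad
\epsilon_i=\frac\la{g_i}, \qquad \beta_i=\frac{|\ell_i|\,g_i}{h_i} \qquad (0\le i\le m).$$
The sign of $\ell_i$ is $(-1)^i$. By Lagrange interpolation, $\sum_i\ell_iq(g_i)=q(0)$ for all polynomials $q$ of degree at most $m$. Let $\mathbf b_0,\dots,\mathbf b_m$ be corresponding orthonormal eigenvectors of $A^*A$. We represent the point $x^\star+\sum_i(|\ell_i|/h_i)^{1/2}u_i\mathbf b_i$ by its coordinates $u\in\R^{m+1}$. For $u,e\in\R^{m+1}$ define
$$d_i:=e_i-\epsilon_iu_i, \qquad Q_i(u,e):=d_iu_i-(-1)^i\sum_{j=0}^m\beta_jd_j^2 .$$
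The next lemma is a form of the classical description of $m$ CG steps on $m+1$ eigenvalues, cf.\ \cite{For68}.

\begin{lemma} \label{lem:quad}
If $d\ne0$ and $Q_i(u,e)=0$ for $0\le i\le m$, then Step [1.4] maps the point $w$ with coordinates $u$ to the point with coordinates $e$.
\end{lemma}

\begin{proof}
With $D=\sum_j\beta_jd_j^2>0$ we have $d_iu_i=(-1)^iD$, so all $u_i$ are nonzero. Let $P$ be the polynomial of degree at most $m$ with $P(g_i)=g_id_i/(h_iu_i)$. Then
$$P(0)=\sum_i\ell_iP(g_i)=\sum_i\beta_id_i^2/D=1 .$$
Put $G=A^*A+\la I$ and $b=A^*(y-Aw)$. The vector $s=G^{-1}(I-P(G))b$ lies in the $m$-th Krylov space, and $b-Gs=P(G)b$. Since $\ip b{\mathbf b_i}^2=h_i|\ell_i|u_i^2$, we get
$$\ip{P(G)b}{q(G)b}=D\sum_i\ell_i\,g_i\,q(g_i)=0 \qquad\text{whenever } \deg q<m .$$
So $s$ is the $m$-th CG iterate. The coordinates of $w+s$ are $u_i-\frac{h_i}{g_i}(1-P(g_i))u_i=\epsilon_iu_i+d_i=e_i$.
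\end{proof}

We regard $\pi=(\epsilon_0,\dots,\epsilon_m,\beta_0,\dots,\beta_m)$ as a free parameter in the polynomials $Q_i$. As $L\to\infty$ we have $\epsilon_i\to0$, $\beta_0\to1$, and $\beta_i\to0$ for $i\ge1$, uniformly under \eqref{eq:gaps}. Call this limit $\pi_0$. At $\pi=\pi_0$ the equations $Q_i(u,e)=0$ become
\begin{equation} \label{eq:limit}
e_iu_i=(-1)^ie_0^2 \qquad (0\le i\le m) .
\end{equation}
For $i=0$ this leaves two options. Either $e_0=0$ and the lowest component is removed, or $e_0=u_0$ and it is ignored. We shall use the first option once in every $N$ steps. Put
$$a_k:=\alpha+\alpha^2+\dots+\alpha^k, \qquad a_0:=0 .$$
Since $\alpha>1/2$, we can fix $N\ge8$ with $N\equiv2\pmod6$ and $R:=a_{N-1}>1$. The next lemma provides the odd and the even coordinates of the corresponding solution of \eqref{eq:limit}.

\begin{lemma} \label{lem:rec}
a) For $b>0$ let $B_0=b$, $B_1=0$ and
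$$B_{k+1}=\frac{a_k^2}{(1+\alpha)B_k+\alpha B_{k-1}} \qquad (1\le k<N) .$$
There is a compact interval $U_-\subset(0,\infty)$ that $b\mapsto B_N/R$ maps into its interior.
\smallskip

\noindent b) There are a compact interval $U_+$ with $0$ in its interior, and positive continuous functions $Z_1,\dots,Z_N$ of $Z_0\in U_+$, such that
\begin{equation} \label{eq:Z}
Z_{k+1}\big((1+\alpha)Z_k-\alpha Z_{k-1}\big)=a_k^2 \quad (1\le k<N), \qquad
(1+\alpha)Z_N-\alpha Z_{N-1}=0 .
\end{equation}
Moreover, $Z_N/R$ lies in the interior of $U_+$, and the Jacobian of \eqref{eq:Z} with respect to $(Z_1,\dots,Z_N)$ is invertible at these solutions.
\end{lemma}

\begin{proof}
{\bf Assertion (a):} Write $\asymp$ for two-sided bounds with constants independent of $b$. We have $B_2\asymp b^{-1}$ and $B_3\asymp b$. If $B_k\asymp b^{-1}$ and $B_{k+1}\asymp b$, the recursion gives successively
$$B_{k+2}\asymp\min\{b,b^{-1}\}, \qquad B_{k+3}\asymp b^{-1}, \qquad B_{k+4}\asymp b .$$
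Since $N\equiv2\pmod3$, it follows that $B_N\asymp b^{-1}$. So the continuous map $b\mapsto B_N/R$ has a fixed point $b_*>0$. Let $D_k=d\log B_k/d\log b$. Then $D_2=-1$ and $D_3=1$, and for $k\ge3$ the number $-D_{k+1}$ is a convex combination of $D_k$ and $D_{k-1}$ with positive weights. Hence $|D_k|<1$ for $k\ge4$. Thus $b_*$ is attracting, and a small interval centered at $b_*$ serves as $U_-$.
\smallskip

\noindent{\bf Assertion (b):} We solve \eqref{eq:Z} backwards from $Z_N=\xi>0$. With $Z_k=\xi z_k$ the equations read
$$z_N=1, \qquad z_{N-1}=\frac{1+\alpha}\alpha, \qquad
\alpha z_{k-1}=(1+\alpha)z_k-\frac{a_k^2}{\xi^2z_{k+1}} \quad (1\le k<N) .$$
As $\xi\to\infty$ we have $z_k\to(\frac{1+\alpha}\alpha)^{N-k}$. Let $(\underline\xi,\infty)$ be the maximal interval on which $z_1,\dots,z_N$ are defined and positive. Then $\underline\xi>0$, because $z_{N-2}<0$ for small $\xi$. On this interval, downward induction shows that $z_k'>0$ for $0\le k\le N-2$.

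By maximality, one of $z_1,\dots,z_{N-2}$ tends to zero as $\xi\downarrow\underline\xi$. Since $0<\alpha z_{k-1}<(1+\alpha)z_k$ for $2\le k<N$, also $z_1\to0$. The equation for $k=1$ then shows that $z_0<0$ near $\underline\xi$. Hence there are $\underline\xi<\xi_0<\xi_1$ with $z_0(\xi_0)=0$ and $z_0(\xi_1)=1$. The derivative $dZ_0/d\xi=z_0+\xi z_0'$ is positive on $[\xi_0,\xi_1]$, and therefore on $[\xi_0',\xi_1]$ for some $\xi_0'\in(\underline\xi,\xi_0)$. Let $U_+=[Z_0(\xi_0'),\xi_1]$ be the image of this interval under $Z_0$, and use $Z_0$ as the parameter. The interior of $U_+$ contains $[0,\xi_1)$, and so it contains $Z_N/R=\xi/R$.

Finally, consider the linearization of \eqref{eq:Z} in all of $Z_0,\dots,Z_N$. It can be solved backwards from the last entry, since $\alpha Z_{k+1}\ne0$. Its solutions are thus the multiples of $(dZ_k/d\xi)_{k=0}^N$. As $dZ_0/d\xi>0$, only the trivial solution has a vanishing entry at $k=0$. This proves the invertibility.
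\end{proof}

\subsection{Construction of a divergent iteration}

\begin{proof}[Proof of Theorem~\ref{th:div}]
From now on $e_k=(e_{k,i})_i$ and $u_k=(u_{k,i})_i$ are vectors in $\R^{m+1}$. They will represent $x_k$ and $w_k$. Let $\mathcal I$ be the set of even indices in $\{2,\dots,m\}$, which is not empty because $m\ge2$. We build the iteration from blocks of $N$ steps.
\smallskip

\noindent{\bf Step 1: The equations of one block.}
Fix a compact interval $U\subset(0,\infty)$ whose interior contains $1$, $a_N/R$, the set $U_-$, and the numbers $((1+\alpha)B_N+\alpha B_{N-1})/R$ for all $b\in U_-$. Let $\Sigma$ be the compact set of \emph{states} $\sigma=(e_0,(u_{0,i})_{i\notin\mathcal I})$ with
$$e_{0,0}=1, \qquad e_{0,i}\in U_-\ \ (i\text{ odd}), \qquad e_{0,i}\in U_+\ \ (i\in\mathcal I), \qquad
u_{0,i}\in U\ \ (i\notin\mathcal I) .$$
Given $\sigma\in\Sigma$ and $\nu,\nu'\in\R^{\mathcal I}$, set $u_{0,i}=\nu_i$ for $i\in\mathcal I$, and $u_k=(1+\alpha)e_k-\alpha e_{k-1}$ for $1\le k\le N$. Consider the following $N(m+1)$ equations for $e_1,\dots,e_N$:
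\begin{equation} \label{eq:block}
\begin{aligned}
Q_i(u_0,e_1)&=0 &&(i\notin\mathcal I),\\
Q_i(u_k,e_{k+1})&=0 &&(0\le i\le m,\ 1\le k<N),\\
u_{N,i}+\nu_i'\,e_{N,0}&=0 &&(i\in\mathcal I).
\end{aligned}
\end{equation}
Given a solution with $e_{N,0}<0$, we normalize $(e_N,u_N)$ by changing the sign of coordinate $0$ in both vectors and dividing both by $|e_{N,0}|$. The coordinates $i\in\mathcal I$ of the normalized $u_N$ then equal $\nu'_i$. All remaining coordinates of the normalized pair form the \emph{outgoing state}.
\smallskip

\noindent{\bf Step 2: The limit block.}
For $\pi=\pi_0$ and $\nu=\nu'=0$, system \eqref{eq:block} has the solution
$$e_{k,0}=-a_{k-1}, \qquad e_{k,i}=(-1)^kB_k\ \ (i\text{ odd}), \qquad e_{k,i}=Z_k\ \ (i\in\mathcal I)
\qquad (1\le k\le N),$$
where $B_k$ and $Z_k$ are taken from Lemma~\ref{lem:rec} with initial value $e_{0,i}$. Indeed, $u_{k,0}=-a_k$ for $1\le k\le N$, and then \eqref{eq:limit} reduces to the recursions in that lemma. We have $e_{N,0}=-R$. Since $N$ is even, the outgoing state lies in $\Sigma$, and each of its coordinates other than $e_{0,0}=1$ is interior to the prescribed interval.

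The Jacobian of \eqref{eq:block} with respect to $e_1,\dots,e_N$ is invertible at this solution. To see this, group equations and unknowns by the index $i$. The equations with index $i$ involve only the coordinates $0$ and $i$, so the Jacobian is block triangular. The diagonal block for $i=0$ is triangular with diagonal entries $u_{0,0},a_1,\dots,a_{N-1}$. For odd $i$ it is triangular with diagonal entries $u_{0,i},\dots,u_{N-1,i}$. None of these numbers vanishes. For $i\in\mathcal I$ the block is invertible by Lemma~\ref{lem:rec}~(b).
\smallskip

\noindent{\bf Step 3: Perturbation.}
We apply the implicit function theorem along the compact set $\Sigma$. It gives a cube $\Omega=[-\bar\nu,\bar\nu]^{\mathcal I}$ with $\bar\nu>0$ and $[-\bar\nu,\bar\nu]\subset U_+$, a compact neighborhood $\Pi$ of $\pi_0$, and a solution of \eqref{eq:block} that depends continuously on $(\sigma,\nu,\nu',\pi)\in\Sigma\times\Omega\times\Omega\times\Pi$ and extends the one in Step 2. After shrinking $\Omega$ and $\Pi$, the following statements hold on this whole set:
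\begin{enumerate}[(i)]
\item $e_{N,0}\le-(1+R)/2$, and the outgoing state lies in $\Sigma$;
\item for $1\le k<N$ we have $|u_{k,0}|\ge\alpha/2$, and the vector $d$ of the pair $(u_k,e_{k+1})$ has $d_0\ne0$;
\item $|e_{1,0}|<\min U$, and the vector $d$ of the pair $(u_0,e_1)$ has $d_i>0$ for $i\in\mathcal I$.
\end{enumerate}
The only hypotheses of Lemma~\ref{lem:quad} still missing are the equations $Q_i(u_0,e_1)=0$ for $i\in\mathcal I$. With $d$ as in (iii), they read
\begin{equation} \label{eq:match}
\nu_i \ = \ T_i(\sigma,\nu,\nu',\pi):=\frac1{d_i}\sum_{j=0}^m\beta_jd_j^2 \qquad (i\in\mathcal I) .
\end{equation}
At $\pi=\pi_0$, the first equation of \eqref{eq:block} is $e_{1,0}(u_{0,0}-e_{1,0})=0$, and (iii) forces $e_{1,0}=0$. So the continuous map $T$ vanishes identically for $\pi=\pi_0$. Keeping $\Omega$ fixed, we shrink $\Pi$ until $T$ takes all its values in $\Omega$. We then choose $L$ so large that \eqref{eq:gaps} implies $\pi\in\Pi$. This choice depends only on $\alpha$ and $m$.
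\smallskip

\noindent{\bf Step 4: Matching the blocks.}
Fix $b\in U_-$, and let $(\nu^n)_{n\ge0}$ be any sequence in $\Omega$. Define $\sigma^0\in\Sigma$ by
$$u_0=e_0, \qquad e_{0,0}=1, \qquad e_{0,i}=b\ \ (i\text{ odd}), \qquad e_{0,i}=\nu_i^0\ \ (i\in\mathcal I) .$$
Let $\sigma^{n+1}$ be the outgoing state of the block with data $(\sigma^n,\nu^n,\nu^{n+1},\pi)$. The map
$$(\nu^n)_{n\ge0} \ \longmapsto \ \big(T(\sigma^n,\nu^n,\nu^{n+1},\pi)\big)_{n\ge0}$$
sends the compact convex set $\Omega^{\N}$ into itself. It is continuous in the product topology, because its $n$-th entry is a continuous function of $\nu^0,\dots,\nu^{n+1}$. By the Schauder-Tychonoff theorem it has a fixed point. At this fixed point \eqref{eq:match} holds in every block.

The equations $Q_i=0$ are invariant under scaling and under a change of sign in coordinate $0$. We can therefore undo the normalizations and join the blocks into infinite sequences $(e_k)$ and $(u_k)$. They satisfy $u_0=e_0$ and $u_k=e_k+\alpha(e_k-e_{k-1})$ for $k\ge1$, and Lemma~\ref{lem:quad} applies to every pair $(u_k,e_{k+1})$. Hence they are the coordinates of a run of Algorithm 1. By (i) and (ii),
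$$|u_{k,0}| \ \ge \ \min\{\alpha/2,\,\min U\}\,\Big(\frac{1+R}2\Big)^{\lfloor k/N\rfloor} .$$
Since $\norm{Aw_k-y}\ge|\ell_0|^{1/2}|u_{k,0}|$, this proves the theorem for $\eps=1$, with $e$ the initial error of this run. The general case follows from the homogeneity of $S$.
\end{proof}

Together with Section~\ref{sec:method}, this determines the admissible inertia for each compact ill-posed problem separately.

\begin{corol} \label{cor:iff}
Let $A$ be compact with infinite-dimensional range, let $y=Ax^\star$, and fix $\tau>1$, $\alpha\ge0$ and an integer $m\ge2$. The following statements are equivalent:
\begin{enumerate}[a)]
\item $\alpha\le1/2$;
\item for all $\la>0$ and $x_0\in X$, Algorithm 1 converges for exact data;
\item for all $\la>0$ and $x_0\in X$, Algorithm 1 terminates whenever $\delta>0$ and $\norm{y^\delta-y}\le\delta$, and its output converges to a solution as $\delta\to0$.
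\end{enumerate}
If $\alpha>1/2$, then (b) and (c) fail for every sufficiently small $\la$.
\end{corol}

\begin{proof}
Statement (a) implies (b) and (c) by Remark~\ref{rem:lin}, Proposition~\ref{prop:bound}, and Theorems~\ref{th:conv} and~\ref{th:semi}. Now let $\alpha>1/2$. The positive eigenvalues of $A^*A$ accumulate at zero, so we can select $m+1$ of them with $h_{i+1}\ge Lh_i$. For every $\la\le h_0/L$, Theorem~\ref{th:div} gives an unbounded iteration, so (b) fails. With $y^\delta=y$ and $0<\tau\delta<c_0\eps$ the same iteration never stops, so (c) fails.
\end{proof}

\begin{remark}[The divergence is caused by the truncation]
With exact solves, each component of the error in Theorem~\ref{th:div} obeys a linear recursion with characteristic polynomial $z^2-\epsilon_i(1+\alpha)z+\epsilon_i\alpha$. Since $0<\epsilon_i<1$, both roots lie in the open unit disk for every $\alpha\in[0,1]$. For these $\alpha$, the exact method converges linearly from the same initial guess.
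\end{remark}

\begin{remark}[Varying multipliers] \label{rem:vary}
If $\la_k$ may vary, the bound $1/2$ in (A4) is also sharp for $m=1$ and $m=\infty$. Take $X=Y=\R$, $A=1$ and $y=0$. Every solve is then exact, and $x_{k+1}=t_kw_k$ with $t_k=\la_k/(1+\la_k)$. Choose $t_k=\eps$ if $N$ divides $k$, and $t_k=1-\eps$ otherwise. As $\eps\to0$, the linear map $(x_0,x_{-1})\mapsto(x_N,x_{N-1})$ tends to $(x_0,x_{-1})\mapsto-x_0\,(a_{N-1},a_{N-2})$. This limit has the eigenvalues $-R$ and $0$, and $(1,1)$ is not in its kernel. So for small $\eps$ the iteration diverges from every $x_0\ne0$.
\end{remark}

\section{Final remarks and conclusions} \label{sec:concl}

With inertial parameters in $[0,1/2]$, the inLM method is a locally convergent regularization method however early the inner CG iteration is cut off. It needs no summability or monotonicity of the inertia, and no lower bound on $\la_k$ in terms of $C$ and $\eta$. For every fixed number $m\ge2$ of CG steps, including the values two and three used in \cite{LLRW}, the bound $1/2$ cannot be raised, even for linear equations and constant parameters.

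For nonlinear equations the radius $\rho_0$ depends on the modulus of continuity of $F'$ at $x^\star$, whereas the safeguarded theory in \cite{LLRW} is stated for an explicit radius. Our constants contain the factor $e^{MC^2}$ and are not meant as practical estimates.

Theorem~\ref{th:div} is a worst-case statement. It concerns small multipliers and specially chosen initial guesses, so it is compatible with the good results reported in \cite{LLRW} for $\alpha=0.8$. We do not know whether divergence can occur for an open set of initial guesses when $1/2<\alpha<1$. For a single CG step and a constant multiplier, our results show that the threshold is at least $1/2$ but do not determine it.

\end{document}
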